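\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\half}{\tfrac12}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\lb}{\overline\lambda}
\newcommand{\Gb}{\overline\Gamma}
\newcommand{\Uh}{\widehat U}
\newcommand{\Ut}{\widetilde U}
\newcommand{\Et}{\widetilde{\EE}}
\newcommand{\Vf}{V^{\eps,\delta}}
\newcommand{\vz}{v^{(0)}}
\newcommand{\voz}{v^{(1,0)}}
\newcommand{\vzo}{v^{(0,1)}}
\newcommand{\pz}{\pi^{(0)}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
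\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\be}{\mathbf{e}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{assump}[theo]{Assumption}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newtheorem{exa}[theo]{Example}

\begin{document}

\title{An Entropy Correction to Multiscale Portfolio Asymptotics: Sharp Accuracy for Nonsmooth and Nonconcave Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Merton problem with a fast factor on the timescale $\eps$ and a slow factor on the timescale $1/\delta$, Fouque, Hu and Sircar proved that the first order expansion of the value has error $\cO(\eps+\delta)$ for a class of smooth, strictly concave utilities. We determine this error, up to $\cO(\eps+\delta)$, for every nondecreasing utility with sublinear power growth. The Sharpe ratio is assumed bounded, and the fast factor satisfies ergodicity and regularity conditions that allow an Ornstein--Uhlenbeck process. The expansion misses one term, equal to $\eps$ times an explicit multiple of an entropy of the utility at resolution $\sqrt\eps$. If the fast factor is nondegenerate, the accuracy $\cO(\eps+\delta)$ therefore holds if and only if the positive part of the logarithm of the risk tolerance is integrable against an explicit weight. It fails for goal-reaching, S-shaped and option-type objectives, where the missing term has order $\eps\log(1/\eps)$. We also construct a strategy that is optimal up to $\cO(\eps+\delta)$ for each of these utilities, and we compute the loss of a stopped version of Merton's rule.
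\end{abstract}

\section{Introduction}

Merton \cite{Me69,Me71} solved the continuous-time portfolio problem when expected returns and volatilities are constant. Once these are driven by factors that cannot be traded, explicit solutions are rare and one turns to approximations. A standard model has a fast factor $Y$, running on a timescale $\eps$, and a slow factor $Z$, running on a timescale $1/\delta$:
\[
\frac{\ud S_t}{S_t}=\sigma(Y_t,Z_t)\big(\lambda(Y_t,Z_t)\ud t+\ud W_t\big).
\]
For this model, Fouque, Sircar and Zariphopoulou \cite{FSZ} formally derived the approximation $\Vf\approx\vz+\sqrt\eps\,\voz+\sqrt\delta\,\vzo$ of the value for a general utility. After the partial justifications in \cite{FH17,Hu18,FH20}, Fouque, Hu and Sircar \cite{FHS} proved by means of sub- and super-solutions that the error is $\cO(\eps+\delta)$. They also showed that Merton's rule with the averaged Sharpe ratio is optimal to the same order. Their utility is strictly concave and of class $C^9$, with derivative bounds on its risk tolerance, and the Poisson equations of their fast factor must have bounded solutions.

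Several common objectives are of a different kind. They include the probability of reaching a goal \cite{Br}, the utility of a manager paid with options \cite{Ca}, and S-shaped utilities \cite{BKP}. The three terms of the expansion still make sense for them, because the constant-coefficient problem is smoothing \cite{BMZ}. The corresponding linear problem, option pricing, suggests that the accuracy should survive as well. There the error bound for call options in \cite{FPSS} contains a logarithm, but Fukasawa \cite{Fu} proved that the error is $\cO(\eps)$ uniformly over bounded Borel payoffs.

In this paper we show that the control problem behaves differently, and we find the exact range of validity of the estimate in \cite{FHS}. Suppose that the Sharpe ratio is bounded and that the factors satisfy Assumption~\ref{as:model}. Then, for every nondecreasing $U$ with $U(x)\le K(1+x^p)$ for some $p<1$, and every initial wealth below the satiation level,
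\begin{equation}\label{eq:intro}
\Vf=\vz+\sqrt\eps\,\voz+\sqrt\delta\,\vzo-\kappa\,\eps\,\cE_\eps+\cO(\eps+\delta).
\end{equation}
The explicit constant $\kappa\geq0$ is proportional to the unhedgeable variance of the integrated squared Sharpe ratio. The quantity $\cE_\eps$ is an entropy, at resolution $\sqrt\eps$, of a probability measure that records how the marginal utility of the concave envelope $\Uh$ is distributed. When $\kappa>0$, formula \eqref{eq:intro} has the following consequences.
\begin{itemize}
\item The first order error is always $\cO(\eps\log(1/\eps)+\delta)$. The logarithm is present whenever $\Uh$ has an increasing linear piece, as in the three examples above.
\item The error is $\cO(\eps+\delta)$ if and only if $\log^+(-\Uh'/\Uh'')$ is integrable against an explicit weight. Kinks in $\Uh$ are compatible with this condition, while some strictly concave $C^\infty$ utilities violate it.
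\end{itemize}
We also construct a strategy that attains $\Vf$ up to $\cO(\eps+\delta)$ in all these cases. Merton's rule need not do so. For goal reaching with a correlated fast factor, it loses an amount of order at least $\eps\log(1/\eps)$ when $\delta=\cO(\eps)$.

The construction in \cite{FHS} relies on global bounds of the corrections by the leading term. For nonsmooth data these bounds fail, and the corrected value need not be concave. We work with the dual function and use it only up to a stopping time, before which it is convex. We prove that stopping costs $\cO(\eps+\delta)$. The one nonlinear term in the remaining drift is a Fisher information, and its time integral is the entropy in \eqref{eq:intro}.

Several ingredients come from earlier work. Matching primal and dual expansions is an established technique \cite{He,KS,MS}, and the measure that defines $\cE_\eps$ is a version of the risk-tolerance weighting of Kramkov and S\^irbu \cite{KS}. The second order expansions in \cite{KS,MS} concern regular perturbations, and they assume that the relative risk aversion is bounded above and below. Evaluating a constant-coefficient formula at the expected remaining variance is a device from option pricing; see \cite{Al}. Concavification is discussed in \cite{Ca,Re}. The passage from Fisher information to entropy is de Bruijn's identity \cite{St}, whose relation to the dimension of a measure is studied in \cite{GS}. A rate of the form $\eps\log(1/\eps)$ also occurs in a different limit, the vanishing viscosity approximation of Hamilton--Jacobi equations \cite{CD}.

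The paper is organized as follows. Section~\ref{sec:model} introduces the problem and states the results. Section~\ref{sec:method} explains the method, Section~\ref{sec:terms} defines the terms of the expansion, and Section~\ref{sec:assump} contains the assumptions and preliminary estimates. Section~\ref{sec:proof} proves the main theorem. Section~\ref{sec:cons} proves the accuracy criterion and the result on Merton's rule. Section~\ref{sec:concl} concludes.

\section{The Multiscale Merton Problem with a Nonsmooth Utility}\label{sec:model}

Let $\bW=(W,W^\perp)$ be a three-dimensional Brownian motion with first coordinate $W$, and let $(\cF_t)$ be its augmented filtration. We split vectors of $\RR^3$ in the same way, $\beta=(\beta^\parallel,\beta^\perp)\in\RR\times\RR^2$. Fix unit vectors $\be_Y,\be_Z$, and write $\rho_1=\be_Y^\parallel$, $\rho_2=\be_Z^\parallel$ and $\rho_{12}=\be_Y\cdot\be_Z$, with $|\rho_1|<1$. The factors follow
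\begin{equation}\label{eq:factors}
\ud Y_t=\frac{b(Y_t)}{\eps}\ud t+\frac{a(Y_t)}{\sqrt\eps}\,\be_Y\cdot\ud\bW_t,\qquad
\ud Z_t=\delta c(Z_t)\ud t+\sqrt\delta\, g(Z_t)\,\be_Z\cdot\ud\bW_t .
\end{equation}
Their generator is $\eps^{-1}\cL_y+\sqrt{\delta/\eps}\,\cM_{yz}+\delta\cL_z$, where
\[
\cL_y=b\partial_y+\half a^2\partial_{yy},\qquad \cM_{yz}=\rho_{12}ag\,\partial_{yz},\qquad \cL_z=c\partial_z+\half g^2\partial_{zz}.
\]
The interest rate is zero and $\sigma>0$. If the amount $\pi_t$ is held in the stock, the wealth satisfies
\[
\ud X^\pi_t=\pi_t\sigma(Y_t,Z_t)\big(\lambda(Y_t,Z_t)\ud t+\ud W_t\big).
\]
A progressively measurable $\pi$ is \emph{admissible} if $\int_0^T(\pi_t\sigma)^2\ud t<\infty$ and $X^\pi>0$ on $[0,T]$, almost surely. It need not be Markovian. The model is time homogeneous, so we start at time $0$ from a fixed point $(x,y,z)$ and set
\[
\Vf=\sup_\pi\EE[U(X_T^\pi)].
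\]
Let $\Uh$ be the concave envelope of $U$, and let $\bar x=\sup\{x':\Uh(x')<\sup U\}\in(0,\infty]$ be the satiation level. We take $0<x<\bar x$; for $x\geq\bar x$ the value is $\sup U$.

The symbols $\cO$ and $\lesssim$ refer to all sufficiently small $\eps$ and $\delta$, with no relation between them. Their constants, and the generic constant $K$, may depend on $T,x,y,z,U$ and the coefficients. The terms in the following statements are defined in Section~\ref{sec:terms}.

\begin{theo}\label{thm:main}
Under Assumptions~\ref{as:U} and~\ref{as:model}, for $0<x<\bar x$,
\begin{equation}\label{eq:main}
\Vf=\vz+\sqrt\eps\,\voz+\sqrt\delta\,\vzo-\kappa\,\eps\,\cE_\eps+\cO(\eps+\delta),\qquad
\kappa=\frac{(1-\rho_1^2)\Sigma^2(z)}{4\lb^2(z)}\,D_1\vz,
\end{equation}
where $\cE_\eps$ is the entropy \eqref{eq:entropy}. The strategy constructed in Section~\ref{sec:sub} attains $\Vf$ up to $\cO(\eps+\delta)$.
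\end{theo}

The risk tolerance $R_U=-\Uh'/\Uh''\in(0,\infty]$ is defined almost everywhere on $(0,\bar x)$. Here $\Uh''$ is the pointwise second derivative, and $R_U=\infty$ where $\Uh''=0$.

\begin{cor}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $\mathrm{Err}=\Vf-(\vz+\sqrt\eps\,\voz+\sqrt\delta\,\vzo)$, and let $\varpi$ be the probability density \eqref{eq:varpi}.
\begin{enumerate}[label=(\roman*)]
\item One always has $\mathrm{Err}=\cO(\eps\log(1/\eps)+\delta)$.
\item If $\Sigma^2(z)>0$, then $\mathrm{Err}=\cO(\eps+\delta)$ if and only if
\begin{equation}\label{eq:crit}
\int_0^{\bar x}\log^+\!R_U(x')\,\varpi(x')\ud x'<\infty .
\end{equation}
Condition \eqref{eq:crit} holds if $R_U(x')$ is bounded a.e.\ by a polynomial in $x'$ and $1/x'$.
\item Suppose that $\Uh$ is affine on each of finitely many subintervals of $(0,\bar x)$, with union $J$, and that $R_U$ has such a polynomial bound a.e.\ outside $J$. Then
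\[
\mathrm{Err}=-\frac\kappa2\Big(\int_J\varpi\Big)\,\eps\log\frac1\eps+\cO(\eps+\delta).
\]
\end{enumerate}
\end{cor}

The utilities in \cite{FHS} have $R_U(x')\le Kx'$, so they satisfy \eqref{eq:crit}. Our second theorem concerns Merton's rule
\[
\pz_t=\frac{\lambda(Y_t,Z_t)}{\sigma(Y_t,Z_t)}\,R\big(\lb^2(Z_t)(T-t),X_t\big),
\]
where $R$ is the risk tolerance of the constant-coefficient problem.

\begin{theo}\label{thm:merton}
In the setting of Theorem~\ref{thm:main}, let $\Delta_\eps\geq0$ be given by \eqref{eq:Delta}.
\begin{enumerate}[label=(\roman*)]
\item Every admissible strategy that agrees with $\pz$ whenever $t\le T-\eps$ and $X_t<\bar x$ satisfies $\EE[U(X_T)]\le\Vf-\eps\Delta_\eps+\cO(\eps+\delta)$.
\item Equality holds for the strategy that follows $\pz$ until the stopping time of Section~\ref{sec:merton} and then holds cash, after one short bet if $U$ is not concave.
\item One has $\Sigma^2\geq B^2/\lb^2$ and
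\[
\frac{\rho_1^2}{4\lb^2}\Big(\Sigma^2-\frac{B^2}{\lb^2}\Big)D_1\vz\,\cE_\eps-K\;\le\;\Delta_\eps\;\le\;K\rho_1^2\,(1+|\cE_\eps|).
\]
In particular, the strategy in (ii) is optimal up to $\cO(\eps+\delta)$ if $\rho_1=0$ or if \eqref{eq:crit} holds.
\end{enumerate}
\end{theo}

\subsection{Methodology}\label{sec:method}

Our state variable is the logarithm $u$ of a marginal utility. We use a first order approximation $\Psi_t=\Psi(A_t,C_t,u_t)$ of the dual value, where $A$ and $C$ are explicit functions of time and the factors. We run it up to a stopping time $\tau<T$. The sub- and super-solutions are both processes of the form $\Psi_t+e^{u_t}X_t$, for two different choices of the process $u$.

For the sub-solution we choose $u$ so that:
\begin{enumerate}[label=(\textbf{R\arabic*})]
\item\label{r1} $X_t=-e^{-u_t}\Psi_u(A_t,C_t,u_t)$ is a positive self-financing wealth process with $X_0=x$;
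\item\label{r2} $X$ has a continuation after $\tau$ with $\EE[U(X_T)]\geq\EE[\Psi_\tau+e^{u_\tau}X_\tau]-\cO(\eps+\delta)$.
\end{enumerate}
For the super-solution we choose $u$ so that, uniformly over admissible $\pi$:
\begin{enumerate}[label=(\textbf{R\arabic*}),resume]
\item\label{r3} $e^{u}X^\pi$ is a supermartingale;
\item\label{r4} $\EE[U(X^\pi_T)]\le\EE[\Psi_\tau+e^{u_\tau}X^\pi_\tau]+\cO(\eps+\delta)$.
\end{enumerate}
In both cases the drift of $\Psi+e^uX$ is the same function $\cR$ of the state. Write $\cV=\vz+\sqrt\eps\,\voz+\sqrt\delta\,\vzo-\kappa\eps\cE_\eps$. The last requirement is that, for both processes,
\begin{enumerate}[label=(\textbf{R\arabic*}),resume]
\item\label{r5} $\Psi_0+xe^{u_0}+\EE\int_0^\tau\cR\ud t=\cV+\cO(\eps+\delta)$.
\end{enumerate}
Then \ref{r1}, \ref{r2} and \ref{r5} give $\Vf\geq\cV-\cO(\eps+\delta)$, while \ref{r3}--\ref{r5} give $\Vf\le\cV+\cO(\eps+\delta)$.

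\subsection{The terms of the expansion}\label{sec:terms}

\paragraph{Averages.} Let $\av{\cdot}$ denote the average in $y$ under the invariant law of $Y$. Let $\theta=\theta_0,\theta_1,\dots,\theta_4$ solve the Poisson equations $\cL_y\theta_i=\varphi_i-\av{\varphi_i}$, where
\begin{equation}\label{eq:poisson}
\varphi_0=\lambda^2,\quad \varphi_1=\lambda a\,\partial_y\theta,\quad \varphi_2=\lambda,\quad \varphi_3=\lambda a\,\partial_y\theta_1,\quad \varphi_4=(a\,\partial_y\theta)^2 .
\end{equation}
Set $\lb^2=\av{\varphi_0}$, $B=\av{\varphi_1}$, $\widehat\lambda=\av{\varphi_2}$ and $\Sigma^2=\av{\varphi_4}$. These are functions of $z$. The Cauchy--Schwarz inequality gives $B^2\le\lb^2\Sigma^2$. If $a>0$ and the invariant law has full support, then $\Sigma^2(z)>0$ as soon as $\lambda^2(\cdot,z)$ is not constant.

\paragraph{The constant-coefficient problem.} Let $\Ut(k)=\sup_{x'>0}(U(x')-kx')$ and $I=-\Ut'$, with right derivatives where needed. The function $I$ is nonincreasing, with $I(0+)=\bar x$ and $I(\infty)=0$. Under Assumption~\ref{as:U}, both $\Ut(e^v)$ and $I(e^v)$ grow at most exponentially in $|v|$. Let $p_q$ be the centered Gaussian density of variance $q$, and set
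\[
P_qf(u)=\int f(v)\,p_q(v-u+q/2)\ud v,\qquad \cH=\partial_q-\half(\partial_{uu}-\partial_u),
\]
so that $\cH P_qf=0$. The dual Merton function and its curvature are
\begin{equation}\label{eq:G}
G(q,\cdot)=P_q[\Ut(e^{\,\cdot})],\qquad \Gamma(q,u)=(G_{uu}-G_u)(q,u)=\int p_q(v-u+q/2)\,\mu(\mathrm dv).
\end{equation}
Here $\mu$ is the measure $k\,\Ut''(\mathrm dk)$ in the variable $v=\log k$. Equivalently, $\mu$ is the image of $\Uh'(x')\ud x'$ on $(0,\bar x)$ under $\psi=\log\Uh'$. It is nonzero, and $\mu([v,v+1])\le Ke^{K|v|}$. Thus $\Gamma=2G_q$ is smooth and positive for $q>0$, and $P_{q'}\Gamma(q,\cdot)=\Gamma(q+q',\cdot)$.

The function
\begin{equation}\label{eq:X}
\cX(q,u)=-e^{-u}G_u(q,u)=P_q[I(e^{\,\cdot})](u+q)
\end{equation}
satisfies $\cX_u=-e^{-u}\Gamma$, and it decreases in $u$ from $\bar x$ to $0$. The Merton value for a total squared Sharpe ratio $q$ is $M(q,x')=\min_u\{G(q,u)+x'e^u\}$. At $x'=\cX(q,u)$ we have
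\[
M=G-G_u,\qquad M_x=e^u,\qquad R:=-M_x/M_{xx}=e^{-u}\Gamma .
\]
Hence the operator $D_1=R\,\partial_x$ of \cite{FSZ} is $-\partial_u$.

Put $q_*=\lb^2(z)T$, and define $u_*$ by $\cX(q_*,u_*)=x$. The terms found in \cite{FSZ} are
\begin{equation}\label{eq:v}
\vz=M(q_*,x),\qquad \voz=-\half T\rho_1B\,D_1^2\vz,\qquad \vzo=\half T^2\rho_2\,\widehat\lambda\,\lb\,\lb'g\,D_1^2\vz ,
\end{equation}
where $D_1\vz=\Gamma(q_*,u_*)=:\Gamma_*$ and $D_1^2\vz=-\Gamma_u(q_*,u_*)$.

\paragraph{The entropy.} Consider the probability measure $m(\mathrm dv)=p_{q_*}(v-u_*+q_*/2)\,\mu(\mathrm dv)/\Gamma_*$. It has moments of all orders. It is the image under $\psi$ of the probability density
\begin{equation}\label{eq:varpi}
\varpi(x')=\frac{p_{q_*}\big(\log\Uh'(x')-u_*-q_*/2\big)}{R(q_*,x)},\qquad 0<x'<\bar x .
\end{equation}
With $Q_j=[j\sqrt\eps,(j+1)\sqrt\eps)$, define
\begin{equation}\label{eq:entropy}
\cE_\eps=\sum_{j\in\mathbb Z}m(Q_j)\log\frac{m(Q_j)}{\sqrt\eps}.
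\end{equation}
This is the entropy of $m$ relative to Lebesgue measure at resolution $\sqrt\eps$. It is large when $m$ is concentrated.

Finally, for a function $f(q,u)$ and $q\geq\eps$, let
\[
N_f(q,u)=\int_\eps^qP_{q-q'}[f(q',\cdot)](u)\ud q',\qquad N_f^*=N_f(q_*,u_*),
\]
so that $\cH N_f=f$. Set $S_1=\Gamma_u/\Gamma$, $S_3=\partial_u(\Gamma_{uu}/\Gamma)$, $F=\Gamma S_1^2$ and $F_1=\Gamma(S_1+qS_3)^2$. The loss coefficient in Theorem~\ref{thm:merton} is
\begin{equation}\label{eq:Delta}
\Delta_\eps=\frac{\rho_1^2}{8\lb^2}\Big[\Big(\Sigma^2-\frac{B^2}{\lb^2}\Big)N_F^*+\frac{B^2}{\lb^2}N^*_{F_1}\Big].
\end{equation}

\subsection{Model assumptions and preliminary estimates}\label{sec:assump}

\begin{assump}\label{as:U}
The function $U:(0,\infty)\to\RR$ is nondecreasing and not constant, and $U(x')\le K(1+(x')^p)$ for some $p\in(0,1)$.
\end{assump}

\begin{assump}\label{as:model}
\begin{enumerate}[label=(\roman*)]
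\item The functions $\lambda,a,b,c,g$ are continuous, and $\lambda,a,c$ are bounded. The system \eqref{eq:factors} has a unique strong solution from every initial point, and $Y$ has a unique invariant law. The functions $g$ and $\av{\varphi_i}$, $0\le i\le4$, belong to $C_b^3(\RR)$, and $\inf\lb>0$.
\item The Poisson equations for \eqref{eq:poisson} have $C^2$ solutions such that
\[
|\partial_y\theta_i|+|\partial_{yz}\theta_i|\le K,\qquad |\theta_i|+|\partial_z\theta_i|+|\partial_{zz}\theta_i|\le Kw(y),
\]
for a continuous function $w\geq1$.
\item There is $c_0>0$ such that, for $\eps=1$, every initial point $y'$ and every $t\geq0$,
\[
\EE_{y'}\Big[\sup_{t\le t'\le t+1}w(Y_{t'})^{20}\Big]\le K\big(1+e^{-c_0t}w(y')^{20}\big).
\]
\end{enumerate}
\end{assump}

\begin{rem}
Bounded solutions, as in \cite{FHS}, correspond to $w\equiv1$. The assumption also covers the Ornstein--Uhlenbeck factor, with $b(y)=-y$ and $a$ constant, when $\lambda,c,g\in C_b^\infty$ and $\inf\lb>0$. Indeed, for $\varphi\in C_b^\infty$ the Poisson equation is solved by $-\int_0^\infty(\EE_y\varphi(Y_t,z)-\av\varphi)\ud t$, with $\eps=1$. Since $\partial_yY_t=e^{-t}$, the $y$-derivative of this solution is in $C_b^\infty$, and one can take $w(y)=1+|y|$.
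\end{rem}

A derivative $\partial^\alpha=\partial_q^i\partial_u^j$ has \emph{weight} $|\alpha|=2i+j$. The weight of a product of ratios $\partial^\alpha\Gamma/\Gamma$ is the sum of the weights of its factors. In the next two lemmas all variances lie in a fixed bounded interval, and the constants do not depend on $u$.

\begin{lem}\label{lem:kernel}
\begin{enumerate}[label=(\roman*)]
\item We have $\Gamma(q,u)\lesssim q^{-1/2}e^{K|u|}$. For $q<q'$ and $h\in\RR$,
\[
\Gamma(q,u+h)\lesssim\sqrt{q'/q}\;\exp\Big(\frac{|h|}2+\frac{h^2}{2(q'-q)}\Big)\Gamma(q',u).
\]
\item If $q<q'<q''$ and $1/q'=\eta/q+(1-\eta)/q''$, then $\Gamma(q',u)\lesssim\sqrt{q''/q}\;\Gamma(q,u)^\eta\,\Gamma(q'',u)^{1-\eta}$.
\item Let $\Pi$ be a product of ratios $\partial^\alpha\Gamma/\Gamma$ of weight $d$, and let $\varrho=\Gamma(2q,u)/\Gamma(q,u)$. Then
\[
|\Pi(q,u)|\lesssim q^{-d/2}\varrho\qquad\text{and}\qquad|\Pi(q,u)|\lesssim q^{-d/2}(1+\log^+\varrho)^{d/2}.
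\]
\end{enumerate}
\end{lem}

\begin{proof}
Write
\[
\Gamma(q,u)=(2\pi q)^{-1/2}e^{-q/8}\int e^{-(v-u)^2/(2q)}\,e^{(u-v)/2}\,\mu(\mathrm dv).
\]
Part (i) follows from the growth of $\mu$ and from $(v-u)^2/q'\le(v-u-h)^2/q+h^2/(q'-q)$. Part (ii) is H\"older's inequality.

For (iii), normalize the integrand to a probability measure in $v$, with expectation $\Et$, and put $\zeta=(v-u)/\sqrt q$. Differentiating under the integral and using H\"older's inequality gives $|\Pi|\lesssim q^{-d/2}\,\Et(1+|\zeta|)^d$. Since $\Et e^{\zeta^2/4}\lesssim\varrho$, the first bound follows. For $l\geq1$ we have $(1+|\zeta|)^d\lesssim l^{d/2}+e^{\zeta^2/4-l}$, as one sees by separating the case $\zeta^2\le8l$. The choice $l=1+\log^+\varrho$ gives the second bound.
\end{proof}

Let $\cS$ be the linear span of the functions $q^i\,\Gamma\,\Pi$, where $i\geq0$ and $\Pi$ has weight $2i+2$. It contains $\Gamma_q$, $\Gamma_{uu}$, $q\Gamma_{uuq}$, $F$, $q\Gamma S_1S_3$ and $q^2\Gamma S_3^2$.

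\begin{lem}\label{lem:N}
For $f\in\cS$ and every $\alpha$,
\[
|\partial^\alpha f|\lesssim q^{-1-|\alpha|/2}\,\Gamma(2q,u),\qquad |\partial^\alpha N_f|\lesssim q^{-|\alpha|/2}\big(1+\log(q/\eps)\big)\Gamma(2q,u),
\]
where the second bound is for $q\geq\eps$.
\end{lem}

\begin{proof}
The derivative $\partial^\alpha(\Gamma\Pi)$ is a sum of terms of the same form, with weight increased by $|\alpha|$. The first bound therefore follows from Lemma~\ref{lem:kernel}(iii).

Now consider $\partial_u^jP_{q-q'}f(q',\cdot)$. If $q'\geq q/2$, put the derivatives on $f$. This gives the bound $q^{-1-j/2}\Gamma(q+q',u)\lesssim q^{-1-j/2}\Gamma(2q,u)$. If $q'<q/2$, put them on the Gaussian kernel. This gives the bound
\[
q^{-j/2}P_{2(q-q')}|f(q',\cdot)|(u)\lesssim q^{-j/2}\,\Gamma(2q,u)/q'.
\]
Integration over $q'$ proves the claim for $u$-derivatives. The other derivatives follow from $\cH N_f=f$.
\end{proof}

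\begin{lem}\label{lem:entropy}
$N_F^*=2\Gamma_*\cE_\eps+\cO(1)$.
\end{lem}

\begin{proof}
We have $\cH(\Gamma\log\Gamma)=-F/2$. For $q\in[\eps,q_*]$, the function $|\log\Gamma|$ grows at most quadratically in $u$. Duhamel's formula therefore applies and gives
\[
\half N_F^*=P_{q_*-\eps}[(\Gamma\log\Gamma)(\eps,\cdot)](u_*)-\Gamma_*\log\Gamma_*=\Gamma_*\big(-\mathsf h(\Upsilon')-\EE\log p^0(\Upsilon')\big).
\]
Here $p^0$ is the kernel of $P_{q_*-\eps}$ started at $u_*$, the variable $\Upsilon'$ has density $p^0\,\Gamma(\eps,\cdot)/\Gamma_*$, and $\mathsf h$ is differential entropy.

Let $\Upsilon$ have law $m$, let $\zeta$ be an independent standard normal variable, and put $\eps'=\eps/(1-\eps/q_*)$ and $\Upsilon''=\Upsilon+\sqrt{\eps'}\zeta$. By the Brownian bridge formula, $\Upsilon'$ has the law of $(1-\eps/q_*)\Upsilon''+\eps u_*/q_*$. Its second moment is bounded, so $\half N_F^*=-\Gamma_*\mathsf h(\Upsilon'')+\cO(1)$.

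Let $\mathsf H$ and $\mathsf I$ denote Shannon entropy and mutual information \cite{CT}, and put $\iota=\lfloor\Upsilon/\sqrt\eps\rfloor$. By the chain rule,
\[
\mathsf h(\Upsilon'')-\mathsf h(\sqrt{\eps'}\zeta)=\mathsf I(\Upsilon;\Upsilon'')=\mathsf H(\iota)-\mathsf H(\iota\mid\Upsilon'')+\mathsf I(\Upsilon;\Upsilon''\mid\iota).
\]
Given $\iota$, the variance of $\Upsilon$ is at most $\eps$, so the last term lies in $[0,\half\log2]$. The integer variable $\iota-\lfloor\Upsilon''/\sqrt\eps\rfloor$ has a bounded second moment and hence bounded entropy. This entropy dominates $\mathsf H(\iota\mid\Upsilon'')$. Therefore $\mathsf h(\Upsilon'')=\mathsf H(\iota)+\log\sqrt\eps+\cO(1)=-\cE_\eps+\cO(1)$.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

Throughout, $s=T-t$. With the coefficients evaluated at $(Y_t,Z_t)$, define
\begin{align*}
A_t&=\lb^2s-\eps\theta,\\
C_t&=-\sqrt\eps\,\rho_1(Bs-\eps\theta_1)+\sqrt\delta\,\rho_2\,g\,(\lb^2)'\,\big(\half\widehat\lambda s^2-\eps s\theta_2\big),\\
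\Psi(q,C,u)&=G(q,u)-\half C\,\Gamma_u(q,u).
\end{align*}
The process $A$ approximates the expected remaining squared Sharpe ratio. The process $C$ approximates its expected remaining covariation with $\int\lambda\ud W$. Note that $\cH\Psi=0$.

\subsection{Localization}\label{sec:local}

Let $\lambda_+=\sup|\lambda|$, $\lambda_-=\inf\lb$, $\Lambda=1+8\lambda_+^2$ and $k_0=16\Lambda/\lambda_-^2$. Put
\[
\omega=(\eps/s+\delta s)^{1/2},\qquad \Gb=\Gamma(\Lambda s,u).
\]
The number $\omega$ is the effective small parameter at time $t$. Let $\cG$ be the closed set of states $(t,Y,Z,u)$ where
\begin{equation}\label{eq:good}
\text{(a)}\ \ s\geq L\eps,\qquad\text{(b)}\ \ w(Y)\le(s/\eps)^{1/4},\qquad\text{(c)}\ \ \Gamma(2\Lambda s,u)\le\omega^{-k_0}\Gamma(A,u).
\end{equation}
On $\cG$ we have $\omega^2\le1/L+\delta T$. The constants in the pointwise estimates below do not depend on $L$ once it is large. We can therefore fix $L$ so large, and take $\delta$ so small, that $\omega$ is as small as these estimates require.

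Conditions (a) and (b) give $\eps w(Y)/s\le\omega^{3/2}$. In particular,
\[
\eps\le\half\lambda_-^2s\le A\le2\lambda_+^2s .
\]
Unless other arguments are shown, $\Gamma$, $\Psi$ and their derivatives are evaluated at $q=A$. We write $\tO(\omega^j)$ for a quantity bounded by a constant times $\omega^j$ times a fixed power of $\log(1/\omega)$.

\begin{lem}\label{lem:coef}
We have
\[
\ud A=(d_A-\lambda^2)\ud t+\beta\cdot\ud\bW,\qquad \ud C=(d_C-\lambda\beta^\parallel)\ud t+\gamma\cdot\ud\bW,
\]
where, on $\cG$,
\begin{gather*}
\beta=-\sqrt\eps\,a\,\partial_y\theta\,\be_Y+\cO(\sqrt\delta s),\qquad
\gamma=\eps\rho_1a\,\partial_y\theta_1\,\be_Y+\cO(\sqrt{\eps\delta}\,s+\delta s^2),\\
A=\lb^2s+\cO(s\omega^{3/2}),\qquad
C=-\sqrt\eps\,\rho_1BA/\lb^2+\cO(\sqrt\eps\,s\omega^{3/2}+\sqrt\delta s^2),\\
|d_A|\lesssim\delta s+\sqrt{\eps\delta},\qquad |d_C|\lesssim\sqrt s\,\omega^{5/2}.
\end{gather*}
In particular $|\beta|\lesssim\sqrt s\,\omega$, $|C|\lesssim s^{3/2}\omega$, $|\gamma|\lesssim s\omega^2$ and $|d_A|\lesssim\omega^2$.
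\end{lem}

\begin{proof}
It\^o's formula and the Poisson equations give
\begin{align*}
\beta&=\eps^{-1/2}a\,\partial_yA\,\be_Y+\sqrt\delta\,g\,\partial_zA\,\be_Z,\\
\gamma&=\eps^{-1/2}a\,\partial_yC\,\be_Y+\sqrt\delta\,g\,\partial_zC\,\be_Z,\\
d_A&=\big(\delta\cL_z+\sqrt{\delta/\eps}\,\cM_{yz}\big)A,\\
d_C&=\big(\delta\cL_z+\sqrt{\delta/\eps}\,\cM_{yz}\big)C+\eps\sqrt\delta\,\rho_2g\big((\lb^2)'\theta_2-\lambda\partial_z\theta\big).
\end{align*}
The bounds follow from Assumption~\ref{as:model} and $\eps w\le s\omega^{3/2}$. For the last one, note that $|d_C|\lesssim\eps\sqrt\delta\,w+\sqrt\eps\,\delta s+\delta^{3/2}s^2$.
\end{proof}

On $\cG$, Lemma~\ref{lem:kernel} gives $\Gamma(2A,u)\lesssim\Gb\lesssim\omega^{-k_0}\Gamma$. Hence, for a product $\Pi$ of weight $d$,
\begin{equation}\label{eq:two}
|\Gamma\,\Pi|\lesssim s^{-d/2}\,\Gb\qquad\text{and}\qquad \Pi=s^{-d/2}\,\tO(1).
\end{equation}
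We use the first bound where no logarithm may be lost, and the second where we must divide by $\Gamma$. The second bound extends to a neighborhood.

\begin{lem}\label{lem:near}
On $\cG$, suppose that $|q-A|\le s\sqrt\omega$ and $|u'-u|\le\sqrt{s\omega}$. Then $\half\le\Gamma(q,u')/\Gamma(A,u)\le2$, and $\partial^\alpha\Gamma(q,u')=s^{-|\alpha|/2}\,\tO(1)\,\Gamma(A,u)$.
\end{lem}

\begin{proof}
Throughout this neighborhood, $\Gamma(2q,u')\lesssim\Gamma(2\Lambda s,u)\le\omega^{-k_0}\Gamma(A,u)$. So Lemma~\ref{lem:kernel}(iii) gives the derivative bounds at every point where the ratio lies in $[\half,2]$. Move along the segment from $(A,u)$ to $(q,u')$. As long as the ratio stays in $[\half,2]$, its logarithm changes by $\tO(\sqrt\omega)$ in total. For small $\omega$ the ratio therefore never reaches $\half$ or $2$.
\end{proof}

\begin{defi}\label{def:tame}
Consider a process
\begin{equation}\label{eq:u}
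\ud u_t=-n_t\cdot\ud\bW_t+\big(r_t-\half|n_t|^2\big)\ud t,\qquad n=(\lambda+\xi,\nu)\in\RR\times\RR^2,
\end{equation}
with a deterministic initial value $u_0=u_*+\cO(\sqrt\eps+\sqrt\delta)$. Let $\tau$ be the first time at which one of the inequalities \eqref{eq:good} becomes an equality. We call $u$ \emph{tame} if $|\xi|+|\nu|+\sqrt s\,|r|\le\sqrt\omega$ on $[0,\tau]$.
\end{defi}

For small $\eps$ and $\delta$, the inequalities \eqref{eq:good} are strict at time $0$. For a tame process, every exponential moment of $\sup_{t\le\tau}|u_t|$ is bounded uniformly in $\eps,\delta$. Moreover, $s\geq L\eps$ and $w(Y)$ is bounded on $[0,\tau]$. Thus the stopped stochastic integrals that arise below from $\Gamma$, $\Psi$, $\Psi_u$, $f$ and $N_f$ are true martingales.

For smooth $h$, the drift of $h(A,C,u)$ is $\cD^nh+rh_u$, where
\begin{align*}
\cD^nh={}&(d_A-\lambda^2)h_q+(d_C-\lambda\beta^\parallel)h_C+\half|n|^2(h_{uu}-h_u)\\
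&+\half|\beta|^2h_{qq}+\beta\cdot\gamma\,h_{qC}+\half|\gamma|^2h_{CC}-n\cdot(\beta h_{qu}+\gamma h_{Cu}).
\end{align*}
If $u$ is tame and $h=h(q,u)$, Lemma~\ref{lem:coef} shows that this drift equals
\begin{equation}\label{eq:ito}
-\lambda^2\,\cH h+\cO\Big(\frac{\sqrt\omega}{s}\max_{1\le|\alpha|\le4}s^{|\alpha|/2}|\partial^\alpha h|\Big)\qquad\text{on }[0,\tau].
\end{equation}
The error factor is integrable uniformly in the parameters: $\int_{L\eps}^T\sqrt\omega\ud s/s\lesssim1$.

\begin{lem}\label{lem:density}
Let $u$ be tame and fix $\Lambda'\geq1$. Then $\EE[\Gamma(\Lambda's,u_t);\,t\le\tau]\lesssim1$, uniformly in $t\le T-L\eps$.
\end{lem}

\begin{proof}
Let $\phi(t)=\sup_{s\le q\le\Lambda'T}\EE[\Gamma(q,u_t);t\le\tau]$. For each $\eps$ this function is bounded, by Lemma~\ref{lem:kernel}(i). Fix $t$ and $q\in[s,\Lambda'T]$, and apply \eqref{eq:ito} to $\Gamma(q+A_{t'},u_{t'})$ for $t'\le t\wedge\tau$. Write $s'=T-t'$. By Lemma~\ref{lem:kernel}, the drift is at most a constant times $\sqrt{\omega(s')}\,\Gamma(2q+\Lambda s',u_{t'})/s'$.

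On $\{t'\le\tau\}$, the expectation of $\Gamma(2q+\Lambda s',u_{t'})$ is at most $\phi(t')$ if $2q+\Lambda s'\le\Lambda'T$. Otherwise it is $\cO(1)$, by the exponential moments of $u$. On $\{t\le\tau\}$ we have $A_t\lesssim q$, so $\Gamma(q,u_t)\lesssim\Gamma(q+A_t,u_t)$. Therefore
\[
\phi(t)\lesssim1+\int_0^t\frac{\sqrt{\omega(s')}}{s'}\big(1+\phi(t')\big)\ud t',
\]
and Gronwall's inequality gives the claim.
\end{proof}

The next lemma bounds the cost of stopping.

\begin{lem}\label{lem:stop}
If $u$ is tame, then $\EE[s_\tau\Gb_\tau]\lesssim\eps+\delta$, where $s_\tau=T-\tau$.
\end{lem}

\begin{proof}
For $j\geq0$ let $s_j=2^{-j}T$ and $t_j=T-s_j$, and put $s_{-1}=T$, $t_{-1}=0$. The event $E_j=\{t_j\le\tau<t_{j+1}\}$ is empty unless $s_j\geq L\eps$. We first show that, for an event $E$ and a constant $\eta>0$,
\begin{equation}\label{eq:block}
E\subset E_j\ \text{ and }\ \PP(E\mid\cF_{t_{j-1}})\le\eta^2\quad\Longrightarrow\quad\EE[\Gamma(2\Lambda s_\tau,u_\tau);E]\lesssim\eta .
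\end{equation}
Let $\Theta=\sup_{t_{j-1}\le t\le t_{j+1}}|u_{t\wedge\tau}-u_{t_{j-1}\wedge\tau}|$. On this interval, the stopped process $u$ has quadratic variation $\cO(s_j)$ and total drift $\cO(\sqrt{s_j})$. By the exponential martingale inequality, there is a constant $\Lambda'\geq4\Lambda$ with
\[
\EE\big[\exp\big(\Theta+2\Theta^2/(\Lambda's_j)\big)\mid\cF_{t_{j-1}}\big]\lesssim1 .
\]
On $E_j$, Lemma~\ref{lem:kernel}(i) gives
\[
\Gamma(2\Lambda s_\tau,u_\tau)\lesssim\exp\big(\Theta/2+\Theta^2/(\Lambda's_j)\big)\,\Gamma(\Lambda's_{j-1},u_{t_{j-1}}).
\]
The conditional Cauchy--Schwarz inequality and Lemma~\ref{lem:density} now prove \eqref{eq:block}. We distinguish the three reasons for stopping.

If (a) is an equality, then $s_\tau=L\eps$ and only one $j$ occurs. By \eqref{eq:block} with $\eta=1$, the contribution to $\EE[s_\tau\Gb_\tau]$ is $\cO(\eps)$.

If (b) is an equality on $E_j$, then $w(Y)^{20}$ reaches $(s_j/2\eps)^5$ in $[t_j,t_{j+1}]$. Cover this interval by $\cO(s_j/\eps)$ intervals of length $\eps$. By Assumption~\ref{as:model}(iii), the conditional probability of this event is at most a constant times
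\[
(\eps/s_j)^4\Big(1+e^{-c_0(t_j-t_{j-1})/\eps}\,w(Y_{t_{j-1}})^{20}\Big)\mathbf 1_{\{\tau\geq t_{j-1}\}} .
\]
The bracket is bounded. For $j=0$ it equals $1+w(y)^{20}$. For $j\geq1$ we have $t_j-t_{j-1}=s_j$ and $w(Y_{t_{j-1}})^{20}\le(2s_j/\eps)^5$. By \eqref{eq:block}, the contribution is $\cO(s_j(\eps/s_j)^2)$.

If (c) is an equality on $E_j$, apply Lemma~\ref{lem:kernel}(ii) to the variances $A<\Lambda s<2\Lambda s$. The exponent of $\Gamma(A,u)$ is at least $A/(2\Lambda s)\geq4/k_0$. Hence $\Gb_\tau\lesssim\omega^4\,\Gamma(2\Lambda s_\tau,u_\tau)$, and the contribution is $\cO(s_j(\eps^2/s_j^2+\delta^2))$.

Summing over $s_j\geq L\eps$ completes the proof.
\end{proof}

\subsection{The expected drift: requirement \ref{r5}}

\begin{lem}\label{lem:average}
Let $u$ be tame and $f\in\cS$. Let $\varphi$ be one of the functions $\varphi_i$ multiplied by a $C_b^2$ function of $z$. Then
\[
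\eps\,\EE\int_0^\tau\varphi(Y_t,Z_t)f(A_t,u_t)\ud t=\eps\,\frac{\av\varphi(z)}{\lb^2(z)}\,N_f^*+\cO(\eps+\delta).
\]
\end{lem}

\begin{proof}
Put $\bar\varphi=\av\varphi/\lb^2$. A combination $\chi$ of $\theta_i$ and $\theta$, with $C_b^2$ coefficients in $z$, solves $\cL_y\chi=\varphi-\bar\varphi\lambda^2$. It obeys the bounds of Assumption~\ref{as:model}(ii). Consider
\[
\Xi_t=\bar\varphi(Z_t)N_f(A_t,u_t)-\eps\chi(Y_t,Z_t)f(A_t,u_t).
\]
By \eqref{eq:ito} and Lemma~\ref{lem:N}, the first term has drift $-\bar\varphi\lambda^2f+\cO(\sqrt\omega\,s^{-1}\log(s/\eps)\,\Gb)$. The terms produced by $Z$ fit in this error, because $\sqrt{\delta/s}\le\omega/s$.

The process $\eps\chi$ has size $\cO(s\omega^{3/2})$, drift $\varphi-\bar\varphi\lambda^2+\cO(\omega^2)$ and diffusion coefficient $\cO(\sqrt s\,\omega)$. The process $f(A,u)$ has size $\cO(\Gb/s)$, drift $\cO(\Gb/s^2)$ and diffusion coefficient $\cO(\Gb/s^{3/2})$. By the product rule, $\Xi$ therefore has drift
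\[
-\varphi f+\cO\big(\sqrt\omega\,s^{-1}\log(s/\eps)\,\Gb\big).
\]
By Lemma~\ref{lem:density}, $\eps$ times the expected integral of this error is
\[
\cO\big(\eps+\eps\delta^{1/4}\log(1/\eps)\big)=\cO(\eps+\delta),
\]
where we used $\eps\delta^{1/4}\log(1/\eps)\le\delta+(\eps\log(1/\eps))^{4/3}$.

At time $\tau$ we have $\eps|\Xi_\tau|\lesssim\eps\log(s_\tau/\eps)\Gb_\tau\le s_\tau\Gb_\tau$, so Lemma~\ref{lem:stop} applies. At time $0$ we have $(A_0,u_0)=(q_*,u_*)+\cO(\sqrt\eps+\sqrt\delta)$. Near this point the gradient of $N_f$ is $\cO(\log(1/\eps))$. Hence $\eps\Xi_0=\eps\bar\varphi(z)N_f^*+\cO(\eps+\delta)$, and the lemma follows.
\end{proof}

Call a term \emph{negligible} if it is $\cO(\eps+\delta+\omega^{9/4})\,\Gb$ on $\cG$. Along a tame process, the expected integral of such a term over $[0,\tau]$ is $\cO(\eps+\delta)$. This follows from Lemma~\ref{lem:density} and $\int_{L\eps}^T(\eps/s)^{9/8}\ud s\lesssim\eps$.

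We now compute the drift of $\Psi$. Define
\begin{align*}
\cK&=\Psi_{uu}-\Psi_u=\Gamma-\half C(\Gamma_{uuu}-\Gamma_{uu}),\\
\cJ&=\beta\Psi_{qu}+\gamma\Psi_{Cu}=\half\beta(\Gamma_u-C\Gamma_{uuq})-\half\gamma\Gamma_{uu}.
\end{align*}
We have $\Psi_q=\cK/2$. In $\cD^n\Psi$, the two terms $\pm\half\lambda\beta^\parallel\Gamma_u$ cancel, which is the purpose of $C$. This leaves
\begin{gather}
\cD^n\Psi=\cR_0+\half(|n|^2-\lambda^2)\cK-\xi\cJ^\parallel-\nu\cdot\cJ^\perp,\label{eq:DPsi}\\
\cR_0=\half\Big[d_A\cK-d_C\Gamma_u+|\beta|^2\Psi_{qq}-\beta\cdot\gamma\,\Gamma_{uq}+\lambda\beta^\parallel C\,\Gamma_{uuq}+\lambda\gamma^\parallel\Gamma_{uu}\Big].\notag
\end{gather}
By Lemma~\ref{lem:coef} and \eqref{eq:two}, on $\cG$,
\begin{equation}\label{eq:KJ}
\cK=\Gamma\big(1+\tO(\omega)\big)>0,\qquad \cJ=\half\beta\Gamma_u+\tO(\omega^2)\Gamma=\tO(\omega)\Gamma,\qquad \cR_0=\tO(\omega^2)\Gamma .
\end{equation}
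In the same way $\sqrt s\,\cK_u=\tO(1)\Gamma$, $\sqrt s\,\cJ_u=\tO(\omega)\Gamma$ and $\sqrt s\,\partial_u\cR_0=\tO(\omega^2)\Gamma$. From now on $\nu$ is the minimizer of \eqref{eq:DPsi}, and $\cR$ is the minimum for $\xi=0$:
\begin{equation}\label{eq:nu}
\nu=\cJ^\perp/\cK=\tO(\omega),\qquad \cR=\cR_0-|\cJ^\perp|^2/(2\cK).
\end{equation}

\begin{prop}\label{prop:R5}
Every tame process satisfies \ref{r5}.
\end{prop}

\begin{proof}
In $\cR_0$, the terms containing $d_A$, $d_C$ and $\beta\cdot\gamma$ are respectively $\cO(\eps+\delta)\Gb$, $\cO(\omega^{5/2})\Gb$ and $\cO(\omega^3)\Gb$. Moreover,
\[
|\beta|^2\Psi_{qq}=\half|\beta|^2\Gamma_q+\cO(\omega^3)\Gb,\qquad |\cJ^\perp|^2/(2\cK)=\tfrac18|\beta^\perp|^2F+\tO(\omega^3)\Gamma .
\]
Insert the leading terms of $\beta$, $\gamma$ and $C$ from Lemma~\ref{lem:coef}, and estimate the errors by the first bound in \eqref{eq:two}. Up to negligible terms, $\cR$ equals
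\[
\eps\Big[-\frac{1-\rho_1^2}{8}\,\varphi_4F+\frac14\varphi_4\Gamma_q+\frac{\rho_1^2B}{2\lb^2}\,\varphi_1\,A\Gamma_{uuq}+\frac{\rho_1^2}2\,\varphi_3\Gamma_{uu}\Big].
\]
Apply Lemma~\ref{lem:average} to each of these four terms. The derivatives of $\Gamma$ are annihilated by $\cH$. So for $f=\Gamma_q$, $q\Gamma_{uuq}$ and $\Gamma_{uu}$, the function $N_f$ equals $(q-\eps)\Gamma_q$, $\half(q^2-\eps^2)\Gamma_{uuq}$ and $(q-\eps)\Gamma_{uu}$ respectively. In these three cases $N_f^*=\cO(1)$. By Lemma~\ref{lem:entropy},
\[
\EE\int_0^\tau\cR\ud t=-\eps\,\frac{(1-\rho_1^2)\Sigma^2}{8\lb^2}\,N_F^*+\cO(\eps+\delta)=-\kappa\,\eps\,\cE_\eps+\cO(\eps+\delta).
\]
It remains to expand the initial value. We have $A_0=q_*+\cO(\eps)$, and $u_*$ is a critical point of $u\mapsto G(q_*,u)+xe^u$. Hence $G(A_0,u_0)+xe^{u_0}=\vz+\cO(\eps+\delta)$. By \eqref{eq:v} and the definition of $C_0$,
\[
-\half C_0\Gamma_u(A_0,u_0)=\sqrt\eps\,\voz+\sqrt\delta\,\vzo+\cO(\eps+\delta).\qedhere
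\]
\end{proof}

\subsection{Sub-solution}\label{sec:sub}

The strategy of Theorem~\ref{thm:main} corresponds to $\xi=0$. For use in Section~\ref{sec:merton}, we allow any feedback $\xi$ such that $\xi$ and $\xi_u$ are continuous near $\cG$, and $\xi=\tO(\omega)$ on $\cG$.

\subsubsection{The self-financing requirement \ref{r1}}

Take $\nu$ from \eqref{eq:nu}, and define
\begin{equation}\label{eq:strategy}
\pi\sigma=\vartheta:=e^{-u}\big((\lambda+\xi)\cK-\cJ^\parallel\big),\qquad r=\frac{\xi e^u\vartheta-\cD^n\Psi_u}{\cK}.
\end{equation}
The quantity $\cD^n\Psi_u$ is the $u$-derivative of \eqref{eq:DPsi} with $n$ held fixed. By \eqref{eq:KJ} and the bounds that follow it, $\sqrt s\,r=\tO(\omega)$ on $\cG$.

Uniformly for $u$ near $u_*$, we have $-e^{-u}\Psi_u(A_0,C_0,u)=\cX(q_*,u)+\cO(\sqrt\eps+\sqrt\delta)$. Since $\cX_u<0$, there is $u_0=u_*+\cO(\sqrt\eps+\sqrt\delta)$ at which the left side equals $x$. The coefficients of \eqref{eq:u} are locally Lipschitz in $u$ near $\cG$, and they are bounded on $\cG$. So \eqref{eq:u} has a solution from $u_0$ up to $\tau$, and this solution is tame.

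Let $X=-e^{-u}\Psi_u(A,C,u)$. Its diffusion coefficient is $e^{-u}(n\cK-\cJ)=(\vartheta,0,0)$. Denote its drift by $b_X$. Computing the drift of both sides of $e^uX=-\Psi_u$ gives
\[
e^u\big(b_X+rX-(\lambda+\xi)\vartheta\big)=-\cD^n\Psi_u-r\Psi_{uu}.
\]
Thus $e^u(b_X-\lambda\vartheta)=\xi e^u\vartheta-\cD^n\Psi_u-r\cK=0$, that is, $\ud X=\vartheta(\lambda\ud t+\ud W)$.

To see that $X$ is positive, note that on $\cG$
\begin{equation}\label{eq:Xdiff}
X-\cX(A,u)=\half e^{-u}C\,\Gamma_{uu}=\tO(\omega)\sqrt s\,e^{-u}\Gamma .
\end{equation}
Since $\cX_u=-e^{-u}\Gamma$, Lemma~\ref{lem:near} and the intermediate value theorem give a point $u'$ with
\begin{equation}\label{eq:uprime}
X=\cX(A,u'),\qquad u'-u=\tO(\omega)\sqrt s .
\end{equation}
Hence $0<X<\bar x$ on $[0,\tau]$, and \ref{r1} holds.

The drift of $\Psi+e^uX$ is $\cD^n\Psi-\xi e^u\vartheta$. By \eqref{eq:DPsi}, \eqref{eq:nu} and \eqref{eq:strategy}, it equals $\cR-\half\xi^2\cK$. Proposition~\ref{prop:R5} now yields
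\begin{equation}\label{eq:primal}
\EE[\Psi_\tau+e^{u_\tau}X_\tau]=\cV-\half\,\EE\int_0^\tau\xi^2\cK\ud t+\cO(\eps+\delta).
\end{equation}

\subsubsection{The terminal requirement \ref{r2}}

We first compare $\Psi+e^uX$ with $\Uh(X)$ on $\cG$. By \eqref{eq:Xdiff} and \eqref{eq:uprime},
\[
\Psi+e^uX-M(A,X)=-\half C\,\Gamma_u+\int_{u'}^ue^v\big(X-\cX(A,v)\big)\ud v=\cO(s\Gb).
\]
We have $\Uh(I(k))=\Ut(k)+kI(k)$, with $\Uh(0)=\Uh(0+)$. Jensen's inequality in \eqref{eq:X} therefore gives
\[
\Uh(X)\geq P_A[\Uh(I(e^{\,\cdot}))](u'+A)=(G-G_u)(A,u'+A)=M(A,X)-\int_0^A\Gamma(A,u'+h)\ud h .
\]
The last integral is $\cO(s\Gb)$ by Lemma~\ref{lem:kernel}(i). With Lemma~\ref{lem:stop} we obtain
\begin{equation}\label{eq:envelope}
\EE[\Uh(X_\tau)]\geq\EE[\Psi_\tau+e^{u_\tau}X_\tau]-\cO(\eps+\delta).
\end{equation}
If $U$ is concave, we hold cash after $\tau$, and \ref{r2} follows.

For general $U$ we end with a bet. Since $U$ is nondecreasing, $\Uh(x')$ is the supremum of $U(x')$ and of the values at $x'$ of the chords of $U$ with rational endpoints $0<x_1<x'<x_2$. If $U(X_\tau)\geq\Uh(X_\tau)-\eps$, hold cash. Otherwise choose, in an $\cF_\tau$-measurable way, such a chord whose value at $X_\tau$ exceeds $\Uh(X_\tau)-\eps$. Then choose $h\in(0,\eps]$, depending only on the chord, with $\lambda_+\sqrt h\,(U(x_2)-U(x_1))\le\eps$.

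Let $\cN$ be the standard normal distribution function, define $d$ by $\cN(d)=(X_\tau-x_1)/(x_2-x_1)$, and put $\widetilde W=W+\int_0^\cdot\lambda\ud t$. The process
\[
X_{\tau+t}=x_1+(x_2-x_1)\,\cN\Big(\frac{d\sqrt h+\widetilde W_{\tau+t}-\widetilde W_\tau}{\sqrt{h-t}}\Big),\qquad0\le t<h,
\]
is a stochastic integral with respect to $\widetilde W$, so it is a wealth process. It stays in $[x_1,x_2]$ and converges to one of the two endpoints as $t\uparrow h$. After that we hold cash. The conditional probability of ending at $x_2$ is at least $\cN(d)-\lambda_+\sqrt h$. Hence $\EE[U(X_T)\mid\cF_\tau]\geq\Uh(X_\tau)-2\eps$, and \eqref{eq:envelope} gives \ref{r2}.

For $\xi=0$, equation \eqref{eq:primal} shows that this strategy has expected utility at least $\cV-\cO(\eps+\delta)$.

\subsection{Super-solution}

\subsubsection{The terminal requirement \ref{r4}}

This requirement holds for every tame process. Continue $u$ after $\tau$ with $n=(\lambda,0,0)$ and $r=0$. For admissible $\pi$, the process $e^uX^\pi$ is then a positive local martingale on $[\tau,T]$.

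On the same interval, $G(\lambda_+^2s,u_t)$ has drift $\half(\lambda^2-\lambda_+^2)\Gamma(\lambda_+^2s,u_t)\le0$. It is dominated by the integrable variable $K\sup_te^{K|u_t|}$, and its terminal value is $\Ut(e^{u_T})$. Since $U(X_T^\pi)\le\Ut(e^{u_T})+e^{u_T}X_T^\pi$, we obtain
\[
\EE[U(X_T^\pi)\mid\cF_\tau]\le G(\lambda_+^2s_\tau,u_\tau)+e^{u_\tau}X_\tau^\pi .
\]
On $\cG$, Lemma~\ref{lem:kernel}(i) and \eqref{eq:two} give
\[
G(\lambda_+^2s,u)-\Psi\le\half\int_0^{\lambda_+^2s}\Gamma(q,u)\ud q+\half|C\,\Gamma_u|\lesssim s\Gb .
\]
Lemma~\ref{lem:stop} now gives \ref{r4}, with a constant that does not depend on $\pi$.

\subsubsection{The supermartingale requirement \ref{r3}}

Take $u_0=u_*$, $\xi=0$, $r=0$, and $\nu$ from \eqref{eq:nu}. As before, \eqref{eq:u} has a tame solution up to $\tau$. For every admissible $\pi$, the process $e^uX^\pi$ is a positive local martingale, which proves \ref{r3}. The drift of $\Psi$ is $\cR$. By \ref{r4} and Proposition~\ref{prop:R5},
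\[
\EE[U(X_T^\pi)]\le\Psi_0+xe^{u_0}+\EE\int_0^\tau\cR\ud t+\cO(\eps+\delta)=\cV+\cO(\eps+\delta).
\]
Together with Section~\ref{sec:sub}, this proves Theorem~\ref{thm:main}.\qed

\section{The Accuracy Criterion and Merton's Rule}\label{sec:cons}

\subsection{Proof of Corollary~\ref{cor:main}}

Let $\mathsf g$ be the standard Gaussian law. Since $m$ has a finite second moment,
\[
\cE_\eps=\sum_jm(Q_j)\log\frac{m(Q_j)}{\mathsf g(Q_j)}+\cO(1).
\]
The sum is nonnegative, and \eqref{eq:entropy} gives $\cE_\eps\le\half\log(1/\eps)$. This proves (i).

The sum is the relative entropy, with respect to $\mathsf g$, of the measure $\sum_jm(Q_j)\,\mathsf g(\cdot\mid Q_j)$. This measure converges weakly to $m$. By Jensen's inequality and lower semicontinuity, the sum converges to the relative entropy of $m$. Therefore $\cE_\eps$ is bounded if $m$ has a density $f_m$ with $\int f_m\log^+f_m<\infty$, and $\cE_\eps\to\infty$ otherwise.

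Recall that $m$ is the image of $\varpi(x')\ud x'$ under the monotone map $\psi$, and that $|\psi'|=1/R_U$ almost everywhere. The image of $\{\psi'=0\}$ under $\psi$ is a Lebesgue null set. So if $R_U=\infty$ on a set of positive measure, then $m$ has a singular part and \eqref{eq:crit} fails. Otherwise, the change of variables formula for monotone maps shows that $m$ has a density, with $f_m\circ\psi=\varpi R_U$. Then
\[
\int f_m\log^+f_m=\int_0^{\bar x}\varpi\,\log^+(\varpi R_U).
\]
The function $\varpi$ is bounded, and $\int\varpi|\log\varpi|\lesssim1+\int v^2m(\mathrm dv)<\infty$. Hence the right side is finite exactly when \eqref{eq:crit} holds. The equivalence in (ii) now follows from Theorem~\ref{thm:main}; for necessity, take $\delta\le\eps$.

The growth of $I$ gives $\log^+x'\lesssim1+|\psi(x')|$, and $\log(1/x')$ is integrable near $0$. So a polynomial bound on $R_U$ implies \eqref{eq:crit}.

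In case (iii), $m$ is a mixture of finitely many Dirac masses, of total weight $\int_J\varpi$, and of the image of $\varpi$ restricted to the complement of $J$. A Dirac mass has $\cE_\eps=\half\log(1/\eps)$. The remaining component has bounded $\cE_\eps$, by the argument just given. The Shannon entropy of a finite mixture differs from the weighted average of the entropies by at most the entropy of the weights. Hence $\cE_\eps=\half(\int_J\varpi)\log(1/\eps)+\cO(1)$, which proves (iii).\qed

\begin{rem}
Smoothness and strict concavity do not imply \eqref{eq:crit}. The condition fails if $U''(x')=-e^{-1/|x'-1|}$ near $x'=1$.

If $m$ has information dimension $d$ in the sense of R\'enyi \cite{Ry}, then by definition $\cE_\eps=\half(1-d+o(1))\log(1/\eps)$. Every compactly supported law $m$ occurs for some utility and initial wealth. Indeed, take $\mu(\mathrm dv)=m(\mathrm dv)/p_{q_*}(v+q_*/2)$, $\Ut(k)=\int(1-ke^{-v})^+\mu(\mathrm dv)$ and $x=\cX(q_*,0)$.
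\end{rem}

\subsection{Proof of Theorem~\ref{thm:merton}}\label{sec:merton}

Put $q_0=\lb^2(Z)s$ and $X=-e^{-u}\Psi_u$. The strategy \eqref{eq:strategy} is Merton's rule precisely when
\[
\xi=\big(\lambda e^uR(q_0,X)-\lambda\cK+\cJ^\parallel\big)/\cK .
\]
We expand this feedback on $\cG$. Write $X=\cX(q_0,u'')$, and recall that $q_0-A=\cO(s\omega^{3/2})$. By \eqref{eq:Xdiff}, Lemma~\ref{lem:near} and Taylor's formula,
\begin{align*}
u''-u&=-\half C\,\Gamma_{uu}/\Gamma+\tO(\omega^{3/2})\sqrt s,\\
e^uR(q_0,X)=e^{u-u''}\Gamma(q_0,u'')&=\Gamma+(\Gamma_u-\Gamma)(u''-u)+\tO(\omega^{3/2})\Gamma\\
&=\cK+\half C\,\Gamma S_3+\tO(\omega^{3/2})\Gamma .
\end{align*}
Therefore
\[
\xi=\half\big(\beta^\parallel S_1+\lambda CS_3\big)+\tO(\omega^{3/2})=\tO(\omega),
\]
and Section~\ref{sec:sub} applies. The resulting $\tau$ is the stopping time of part (ii). By Lemma~\ref{lem:coef} and \eqref{eq:two}, up to negligible terms, $\half\xi^2\cK$ equals
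\[
\frac{\eps\rho_1^2}{8}\,\Gamma\Big[\varphi_4S_1^2+\frac{2B}{\lb^2}\,\varphi_1AS_1S_3+\frac{B^2}{\lb^4}\,\varphi_0A^2S_3^2\Big].
\]
Lemma~\ref{lem:average} gives $\half\EE\int_0^\tau\xi^2\cK\ud t=\eps\Delta_\eps+\cO(\eps+\delta)$. By \eqref{eq:primal} and Theorem~\ref{thm:main},
\[
\EE[\Psi_\tau+e^{u_\tau}X_\tau]=\Vf-\eps\Delta_\eps+\cO(\eps+\delta).
\]
The function $R(q,\cdot)$ is locally Lipschitz on $(0,\bar x)$, locally uniformly in $q>0$. So the wealth of any strategy in (i) coincides with $X$ on $[0,\tau]$, and \ref{r4} proves (i). Requirements \ref{r2} and \ref{r4} together prove (ii).

The lower bound in (iii) follows from $F_1\geq0$ and Lemma~\ref{lem:entropy}. For the upper bound, we have $F_1\le2F+2f$ with $f=q^2\Gamma S_3^2$. It thus suffices to show that $N_f^*\lesssim1+N_F^*$. We first prove
\begin{equation}\label{eq:S3}
f(q,u)\lesssim P_q[F(q/2,\cdot)](u).
\end{equation}
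Let $h=\sqrt{q/2}$, let $\zeta$ be standard normal, and put $v=u-q/4+h\zeta$. Then $\Gamma(q,u)=\EE\,\Gamma(q/2,v)$. Let $\Et$ be the expectation weighted by $\Gamma(q/2,v)/\Gamma(q,u)$, and put $\varsigma=hS_1(q/2,v)$. Gaussian integration by parts gives $\Et[\varsigma\zeta^j]=\Et[\zeta^{j+1}-j\zeta^{j-1}]$ for $j\geq0$. It also gives, at $(q,u)$,
\[
h\Gamma_u/\Gamma=\Et\zeta,\qquad h^2\Gamma_{uu}/\Gamma=\Et[\varsigma\zeta],\qquad h^3\Gamma_{uuu}/\Gamma=\Et[\varsigma(\zeta^2-1)].
\]
Hence $h^3S_3=\Et[\varsigma(\zeta^2-1)]-\Et\zeta\;\Et[\varsigma\zeta]$. If $\Et\zeta^2\le6$, the last product has absolute value at most $\sqrt6\,|\Et[\varsigma\zeta]|$. Otherwise its absolute value is at most
\[
(\Et\zeta^2)^2\le2\,\Et[\zeta^4-3\zeta^2]=2\,\Et[\varsigma\zeta^3].
\]
In both cases $h^6S_3^2\lesssim\Et[\varsigma^2(1+\zeta^6)]$. This means $f(q,u)\lesssim\EE[(1+\zeta^6)F(q/2,v)]$. Doubling the variance absorbs the polynomial factor and gives \eqref{eq:S3}.

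It follows that $N_f^*\lesssim\int_{\eps/2}^{q_*/2}P_{q_*}[F(q,\cdot)](u_*)\ud q$. By Lemma~\ref{lem:N}, the quantity $P_{q'}[F(q,\cdot)](u_*)$ and its $q'$-derivative are $\cO(1/q)$ for $q'\in[q_*/2,q_*]$. So the range $q\in[\eps/2,\eps]$ contributes $\cO(1)$. Replacing $P_{q_*}$ by $P_{q_*-q}$ also changes the integral by $\cO(1)$. Thus $N_f^*\lesssim1+N_F^*$. The last assertion of (iii) holds because \eqref{eq:crit} makes $\cE_\eps$ bounded.\qed

\begin{exa}[Reaching a goal]
Let $U=\mathbf 1_{[1,\infty)}$ and $0<x<1$. Then $\mu$ and $m$ are the Dirac mass at $0$, so $\cE_\eps=\half\log(1/\eps)$. With $d=\cN^{-1}(x)+\sqrt{q_*}$, we have $\vz=\cN(d)$ and $\Gamma_*=p_1(d)/\sqrt{q_*}$. Theorem~\ref{thm:main} reads
\[
\sup_\pi\PP(X_T^\pi\geq1)=\cN(d)+\sqrt\eps\,\voz+\sqrt\delta\,\vzo-(1-\rho_1^2)\,\frac{\Sigma^2\,p_1(d)}{8\lb^3\sqrt T}\;\eps\log\frac1\eps+\cO(\eps+\delta).
\]
Here $\Gamma$ is Gaussian in $u$, so $qS_3=-2S_1$ and $F_1=F$. By Theorem~\ref{thm:merton}, the success probability of the stopped Merton rule has the same expansion with $1-\rho_1^2$ replaced by $1$. The strategy \eqref{eq:strategy} with $\xi=0$ thus removes the fraction $\rho_1^2$ of the logarithmic loss, and no admissible strategy removes more.
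\end{exa}

\section{Conclusion}\label{sec:concl}

We have determined the value of the multiscale Merton problem up to $\cO(\eps+\delta)$ without assuming that the utility is smooth or concave. At this accuracy the slow factor requires no new term. The fast factor requires one, proportional to $\eps$ times an entropy of the utility. This term gives a necessary and sufficient condition for the accuracy proved in \cite{FHS}, and it shows that $\eps\log(1/\eps)+\delta$ is the sharp general rate.

The estimates are for fixed initial data and a bounded Sharpe ratio. For Merton's rule continued all the way to maturity we have proved only a lower bound on the loss; the matching upper bound is for the stopped rule.

\begin{thebibliography}{99}\small

\bibitem{Al} E.~Al\`os. A decomposition formula for option prices in the Heston model and applications to option pricing approximation. \emph{Finance Stoch.}, 16, 2012.

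\bibitem{BKP} A.~Berkelaar, R.~Kouwenberg and T.~Post. Optimal portfolio choice under loss aversion. \emph{Rev. Econ. Stat.}, 86, 2004.

\bibitem{BMZ} B.~Bian, S.~Miao and H.~Zheng. Smooth value functions for a class of nonsmooth utility maximization problems. \emph{SIAM J. Financial Math.}, 2, 2011.

\bibitem{Br} S.~Browne. Reaching goals by a deadline: digital options and continuous-time active portfolio management. \emph{Adv. Appl. Probab.}, 31, 1999.

\bibitem{Ca} J.~Carpenter. Does option compensation increase managerial risk appetite? \emph{J. Finance}, 55, 2000.

\bibitem{CD} L.-P.~Chaintron and S.~Daudin. Optimal rate of convergence in the vanishing viscosity for quadratic Hamilton--Jacobi equations. arXiv:2502.09103, 2025.

\bibitem{CT} T.~Cover and J.~Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{FH17} J.-P.~Fouque and R.~Hu. Asymptotic optimal strategy for portfolio optimization in a slowly varying stochastic environment. \emph{SIAM J. Control Optim.}, 55, 2017.

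\bibitem{FH20} J.-P.~Fouque and R.~Hu. Multiscale asymptotic analysis for portfolio optimization under stochastic environment. \emph{Multiscale Model. Simul.}, 18, 2020.

\bibitem{FHS} J.-P.~Fouque, R.~Hu and R.~Sircar. Sub- and super-solution approach to accuracy analysis of portfolio optimization asymptotics in multiscale stochastic factor markets. arXiv:2106.11510, 2021.

\bibitem{FPSS} J.-P.~Fouque, G.~Papanicolaou, R.~Sircar and K.~S{\o}lna. Singular perturbations in option pricing. \emph{SIAM J. Appl. Math.}, 63, 2003.

\bibitem{FSZ} J.-P.~Fouque, R.~Sircar and T.~Zariphopoulou. Portfolio optimization and stochastic volatility asymptotics. \emph{Math. Finance}, 27, 2017.

\bibitem{Fu} M.~Fukasawa. Asymptotic analysis for stochastic volatility: Edgeworth expansion. \emph{Electron. J. Probab.}, 16, 2011.

\bibitem{GS} A.~Guionnet and D.~Shlyakhtenko. On classical analogues of free entropy dimension. \emph{J. Funct. Anal.}, 251, 2007.

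\bibitem{He} V.~Henderson. Valuation of claims on nontraded assets using utility maximization. \emph{Math. Finance}, 12, 2002.

\bibitem{Hu18} R.~Hu. Asymptotic optimal portfolio in fast mean-reverting stochastic environments. arXiv:1803.07720, 2018.

\bibitem{KS} D.~Kramkov and M.~S\^irbu. Sensitivity analysis of utility-based prices and risk-tolerance wealth processes. \emph{Ann. Appl. Probab.}, 16, 2006.

\bibitem{Me69} R.~C.~Merton. Lifetime portfolio selection under uncertainty: the continuous-time case. \emph{Rev. Econ. Stat.}, 51, 1969.

\bibitem{Me71} R.~C.~Merton. Optimum consumption and portfolio rules in a continuous-time model. \emph{J. Econ. Theory}, 3, 1971.

\bibitem{MS} O.~Mostovyi and M.~S\^irbu. Sensitivity analysis of the utility maximisation problem with respect to model perturbations. \emph{Finance Stoch.}, 23, 2019.

\bibitem{Re} C.~Reichlin. Utility maximization with a given pricing measure when the utility is not necessarily concave. \emph{Math. Financ. Econ.}, 7, 2013.

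\bibitem{Ry} A.~R\'enyi. On the dimension and entropy of probability distributions. \emph{Acta Math. Acad. Sci. Hungar.}, 10, 1959.

\bibitem{St} A.~J.~Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control}, 2, 1959.

\end{thebibliography}

\end{document}
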